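\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prp}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{asp}{Assumption}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\IND}[1]{\mathbb{I}\{#1\}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\trank}{\hat\theta_{\rm rank}}

\title{Template Matching with Ranks Below the Grid Spacing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how finely the ranks of $n$ equispaced samples determine the shift of a smooth periodic template when the signal is clean or nearly so. For a single symmetric bump, such as a sinusoid, we find the minimax rate at every noise level and show that noise helps: the error is of order $n^{-1}$ without noise and falls to $n^{-3/2}$ when the noise level rises to $1/n$. For every other template with nondegenerate extrema, the noiseless error is already $O(n^{-3/2})$, and for almost every template it is at most $n^{-2+o(1)}$. The lower bounds come from an inequality for the Fisher information of a rank vector, and the upper bounds from counting lattice points near a curve.
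\end{abstract}

\noindent{\small{\bf Keywords:} template matching, ranks, subpixel accuracy, dithering, Fisher information, lattice points, minimax optimality}

\section{Introduction}

In template matching, a known waveform has to be located within a sampled signal. Replacing the samples by their ranks protects against outliers and against any increasing distortion introduced by the sensor. \citet{AZ} studied this approach for a periodic template observed on a regular grid of $n$ points. Under an identifiability condition, they showed that correlating the ranks with the template gives an asymptotically normal estimator of the shift with the optimal rate $n^{-1/2}$. Their noise level is fixed, so the error spans about $\sqrt n$ grid cells. With a good signal, however, one expects to locate the template to a small fraction of one cell. Can ranks do that?

The raw samples of a noiseless signal reveal the shift exactly once $n$ is large. The ranks cannot, since they only change when two samples trade places. We show that their resolution depends on the shape of the template. For a symmetric bump, all mirror pairs of samples trade places at the same shifts, which are half a cell apart, and it takes noise to see in between. For any other template, the samples on a rising flank and those on a falling flank slide past each other like the two scales of a vernier.

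The information carried by ranks has been studied in transformation and copula models \citep{BR, HNW, HB}, again at a fixed signal-to-noise ratio and at the rate $n^{-1/2}$. The resolution of noiseless ordinal data has been studied in ordinal embedding, where \citet{EJ} find a link with additive number theory. Closest in spirit is the work on binary images. \citet{Hav} and \citet{BOO} examine how precisely a digitized shape can be located and how to design it for that purpose, while \citet{HR97, HR98} show that the accuracy with which a grid determines a boundary depends on the arithmetic of its slope. That noise can improve thresholded data is familiar under the names of dithering \citep{Rob} and stochastic resonance \citep{GWW}. In our problem the binary image is the array of all pairwise comparisons. Its $n^2$ entries are driven by only $n$ noise variables, so arguments for independent pixels do not apply. We are not aware of earlier rates, upper or lower, for rank-based matching below the grid spacing.

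\subsection{Model and methods}

We use the model of \citet{AZ} with an explicit noise level $\sigma\in[0,1]$, which may depend on $n$:
\begin{equation}\label{model}
Y_i=f(x_i-\theta)+\sigma Z_i,\qquad x_i:=i/n,\qquad i=1,\dots,n.
\end{equation}
The $Z_i$ are iid with density $\phi$. The template $f$ is known, as are $\sigma$ and $\phi$. Only the ranks $R_i:=\#\{j:Y_j\le Y_i\}$ are observed. The following two assumptions are in force throughout.

\begin{asp}\label{asp:template}
The template has least period 1 and a Lipschitz derivative, and it is $C^2$ except at finitely many points per period. Near each of its critical points it is $C^2$ with $f''\neq0$.
\end{asp}

\begin{asp}\label{asp:noise}
The density $\phi$ is even, positive and $C^2$. The functions $(\log\phi)''$ and $z^4\phi(z)$ are bounded.
\end{asp}

Assumption~\ref{asp:noise} covers the Gaussian and logistic distributions, and the Student distributions with at least 3 degrees of freedom. By Assumption~\ref{asp:template}, the critical points cut the line into open intervals on which $f$ alternately rises and falls. We call these the {\em flanks}. We call $f$ a {\em bump} if it has one peak per period, and a {\em symmetric bump} if it is also symmetric about that peak.

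Let $\|t\|$ be the distance from $t$ to the nearest integer. Our object of study is the {\em resolution of the ranks},
\[
r_n(\sigma):=\inf\Big\{r:\ \sup_\theta\P_\theta\big(\|\hat\theta-\theta\|>r\big)\le\tfrac14\ \text{ for some function $\hat\theta$ of }(R_1,\dots,R_n)\Big\}.
\]
The estimators behind our upper bounds start from the R-estimator of \citet{AZ},
\begin{equation}\label{rank}
\trank\in\operatorname*{arg\,max}_{t\in[0,1)}\ \sum_{i=1}^nR_i\,f(x_i-t),
\end{equation}
and refine it at successively finer scales. To decide on which side of a candidate value the shift lies, they take a vote among pairs of samples that would be nearly tied at that value.

We write $A\lesssim B$ when $A\le CB$ for all $n\ge n_0$, with $C$ and $n_0$ allowed to depend on $f$ and $\phi$ but not on $\sigma$. We write $A\asymp B$ when $A\lesssim B\lesssim A$.

\subsection{Content}

Section~\ref{sec:theory} states the main results: a general lower bound in Section~\ref{sec:lower}, the exact rate for symmetric bumps in Section~\ref{sec:sym}, and the rates for all other templates in Section~\ref{sec:asym}. Section~\ref{sec:examples} works out three examples. Section~\ref{sec:discussion} describes what remains open, and Section~\ref{sec:proofs} contains the proofs.

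\section{Theoretical properties}\label{sec:theory}

Our benchmark is the rate
\[
\rho_n(\sigma):=\frac{\sigma}{\sqrt n}+\frac{\sqrt\sigma}{n}+\frac1{n^2}.
\]
Its first term is the parametric rate for the raw data, and it dominates when $\sigma\ge1/n$. Table~\ref{tab} shows what happens below that level.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
&$0\le\sigma\le n^{-2}$&$n^{-2}\le\sigma\le n^{-1}$&$n^{-1}\le\sigma\le1$\\
\midrule
Symmetric bump&$n^{-1}$&$n^{-3/2}(n\sigma)^{-1/2}$&$\sigma n^{-1/2}$\\
Best possible bump&$n^{-2}$&$n^{-3/2}(n\sigma)^{1/2}$&$\sigma n^{-1/2}$\\
\bottomrule
\end{tabular}
\caption{The order of $r_n(\sigma)$. The second row is $\rho_n(\sigma)$. It is attained by every asymmetric bump when $\sigma\ge n^{-4/3}$, by almost every bump when $\sigma\ge n^{-2+\eps}$, and by the bump of Proposition~\ref{prp:golden} for all $\sigma$.}
\label{tab}
\end{table}

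\subsection{Information in the ranks and a lower bound}\label{sec:lower}

Ranks should only be sensitive to the relative motion of observations that are close to each other. The following inequality makes this precise, without any condition on the means.

\begin{lem}\label{lem:info}
For $\mu,v\in\R^n$, let $\mathcal I(\mu,v)$ be the Fisher information about $t$, at $t=0$, in the ranks of $\mu+tv+Z$. There is a constant $C$, depending only on $\phi$, such that
\[
\mathcal I(\mu,v)\le C\sum_{i\ne j}\frac{(v_i-v_j)^2}{(1+|\mu_i-\mu_j|)^4}.
\]
\end{lem}

In the Plackett--Luce model the likelihood is explicit, and the information is known to be a weighted sum of the $(v_i-v_j)^2$ \citep{HOX}. No explicit likelihood is available here. Instead, we subtract from the score a divergence term that the ranks cannot detect. Averaging the resulting bound over the shift produces the middle term of $\rho_n$.

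\begin{theorem}\label{thm:lower}
For every template, $r_n(\sigma)\gtrsim\sigma/\sqrt n+\sqrt\sigma/n$. For every bump, $r_n(\sigma)\gtrsim\rho_n(\sigma)$.
\end{theorem}

\subsection{Symmetric bumps}\label{sec:sym}

For symmetric bumps the resolution is much worse than $\rho_n$, and it is not monotone in the noise level.

\begin{theorem}\label{thm:sym}
If $f$ is a symmetric bump then, uniformly over $\sigma\in[0,1]$,
\[
r_n(\sigma)\asymp\frac\sigma{\sqrt n}+\frac1{n\sqrt{1+n^2\sigma}}.
\]
In particular, $r_n(0)\asymp n^{-1}$, while $\inf_\sigma r_n(\sigma)\asymp r_n(1/n)\asymp n^{-3/2}$.
\end{theorem}

The second term has a simple explanation. The two samples $k$ steps to either side of the peak differ by about $k/n^2$, so the noise can swap them when $k\lesssim n^2\sigma$. Each of these $n^2\sigma$ pairs measures the shift with an error of order $1/n$, and the errors average out. Thus dithering a clean signal {\em before} it is ranked improves the best possible accuracy by a factor of $\sqrt n$.

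\subsection{All other templates}\label{sec:asym}

Symmetric bumps are the only templates whose noiseless resolution is stuck at the grid spacing.

\begin{theorem}\label{thm:asym}
If $f$ is not a symmetric bump, then
\[
r_n(\sigma)\asymp\rho_n(\sigma)\quad\text{for }n^{-4/3}\le\sigma\le1,
\qquad
r_n(\sigma)\lesssim n^{-3/2}\quad\text{for }0\le\sigma\le n^{-1}.
\]
\end{theorem}

For a typical template, the rate $\rho_n$ persists almost all the way down. We understand `almost every' in the sense of \citet{HSY}: the exceptions lie in a {\em shy} subset of the Banach space of 1-periodic $C^2$ functions. Shy sets are the analog of Lebesgue null sets. They have empty interior, and a countable union of shy sets is shy. A Borel set is shy whenever there is a finite-dimensional subspace that meets each of its translates in a set of Lebesgue measure zero.

\begin{theorem}\label{thm:ae}
For almost every $C^2$ template and every $\eps\in(0,1)$, with constants that may also depend on $\eps$,
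\[
r_n(\sigma)\asymp\rho_n(\sigma)\quad\text{for }n^{-2+\eps}\le\sigma\le1,
\qquad
r_n(\sigma)\lesssim n^{-2+\eps}\quad\text{for }0\le\sigma\le n^{-2+\eps}.
\]
\end{theorem}

These bounds hold for all large $n$ and for the worst-case shift. Setting $\sigma=0$ in the four theorems gives the following.

\begin{cor}
Without noise, the resolution is of order $n^{-1}$ for a symmetric bump, and is $O(n^{-3/2})$ for every other template. For almost every bump it is $n^{-2+o(1)}$.
\end{cor}

\section{Examples}\label{sec:examples}

The first example shows that the R-estimator does need to be refined. Although it is rate optimal at a fixed noise level, it can miss the rate of Theorem~\ref{thm:sym} by a factor of $\sqrt n$.

\begin{prp}\label{prp:cos}
Let $f(x)=\cos(2\pi x)$. There is $c>0$ such that, for $n$ large and all $\sigma\le c/n$,
\[
\sup_\theta\P_\theta\big(\|\trank-\theta\|>1/(16n)\big)\ge3/4.
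\]
\end{prp}

The second is a perfect vernier. It shows that Theorem~\ref{thm:lower} is sharp at all noise levels simultaneously.

\begin{prp}\label{prp:golden}
Let $f$ be a bump whose two flanks are linear over some common interval of levels, with slopes $1$ and $-(1+\sqrt5)/2$. Then $r_n(\sigma)\asymp\rho_n(\sigma)$ uniformly over $\sigma\in[0,1]$.
\end{prp}

The third shows what stands in the way of extending Theorem~\ref{thm:ae} to every asymmetric template. Let $m$ be the even 2-periodic function equal to $w^2/4$ on $[0,\frac12]$ and to $1/8-(1-w)^2/4$ on $[\frac12,1]$. The map $\zeta(w):=w/2+m(w)$ has a Lipschitz derivative with values in $[\frac14,\frac34]$, is smooth away from $\frac12+\Z$, and satisfies $\zeta(w+2)=\zeta(w)+1$. Therefore
\begin{equation}\label{residue}
f(x):=\cos\big(\pi\zeta^{-1}(x)\big)
\end{equation}
is an asymmetric bump satisfying Assumption~\ref{asp:template}.

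\begin{prp}\label{prp:residue}
Let $n\equiv1\pmod4$ be prime, and let $H_n$ be the length of the longest run of consecutive quadratic non-residues modulo $n$. For the template \eqref{residue}, $r_n(0)\ge H_n/(32n^2)$.
\end{prp}

\citet{Bur} proved that $H_n=O(n^{1/4}\log n)$, and we know of no improvement on the exponent. A bound $r_n(0)\lesssim n^{-7/4-\eps}$ for this one template would lower the exponent for these primes.

\section{Discussion}\label{sec:discussion}

We set out to learn whether ranks can locate a template to a fraction of the grid spacing. They can, provided the template is not a symmetric bump or the signal carries a suitable amount of noise. When the template can be designed, Proposition~\ref{prp:golden} gives a bump that is rate optimal whatever the noise level. When a symmetric bump is imposed, Theorem~\ref{thm:sym} gives the optimal amount of dither.

For an arbitrary given template that is not a symmetric bump, we have not determined the rate when $\sigma$ is below $n^{-4/3}$. Proposition~\ref{prp:residue} shows that this question contains a classical problem in number theory. We have also not addressed sharp constants, or adaptation to unknown $\sigma$ and $\phi$.

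Our assumptions exclude Cauchy noise, as well as templates with corners or flat stretches, such as the three used in the simulations of \citet{AZ}. The obstruction caused by symmetry is still present for these three: their noiseless ranks change only a bounded number of times as the shift moves across a grid cell, so that $r_n(0)\gtrsim1/n$.

\section{Proofs}\label{sec:proofs}

Indices are read modulo $n$, and we write
\[
\Delta_{ij}(t):=f(x_j-t)-f(x_i-t).
\]
Let $W:=Z_1-Z_2$. Its density $\phi_2$ is even, positive and continuous. The convolution of two functions that are $O((1+|z|)^{-4})$ is again $O((1+|z|)^{-4})$, so $\phi_2$ obeys this bound.

\subsection{Preliminaries}

The first two lemmas serve for the lower bounds. Let $\TV(\theta,\theta')$ be the total variation distance between the laws of the ranks under $\theta$ and $\theta'$.

\begin{lem}\label{lem:two}
If $\TV(\theta,\theta')<1/2$, then $r_n(\sigma)\ge\|\theta-\theta'\|/2$.
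\end{lem}

\begin{proof}
If an estimator achieved some $r<\|\theta-\theta'\|/2$, the event $\{\|\hat\theta-\theta\|\le r\}$ would have probability at least $3/4$ under $\theta$ and at most $1/4$ under $\theta'$.
\end{proof}

Translating $f$ only relabels the shifts, so we always place the peak of a bump at 0.

\begin{lem}\label{lem:bump}
If $f$ is a bump, there is an increasing bi-Lipschitz map $\psi$ with $\psi(x+1)=\psi(x)+1$ such that, for all $x,y$,
\[
|f(x)-f(y)|\asymp\|x-y\|\,\|\psi(x)+\psi(y)\|.
\]
If $f$ is a symmetric bump, then $|f(x)-f(y)|\asymp\|x-y\|\,\|x+y\|$.
\end{lem}

\begin{proof}
Rescale $f$ to have range $[-1,1]$, and write $f=\cos(2\pi\psi)$ with $\psi$ continuous, increasing and zero at 0. On the flanks, $2\pi\psi'=|f'|/\sqrt{1-f^2}$, which is bounded away from 0 and $\infty$ because the extrema are nondegenerate. The first claim follows from the product formula for a difference of cosines. If $f$ is even then $\psi$ is odd, so $\|\psi(x)+\psi(y)\|=\|\psi(x)-\psi(-y)\|\asymp\|x+y\|$.
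\end{proof}

The remaining lemmas serve for the upper bounds. We first check that the R-estimator is a valid starting point. The argument follows \citet{AZ}, except that the uniqueness of the limiting maximizer, which they assume, is obtained as a case of the Hardy--Littlewood rearrangement inequality.

\begin{lem}\label{lem:pilot}
For every $s_0>0$, $\P_\theta(\|\trank-\theta\|>s_0)\to0$ uniformly in $\theta$ and in $\sigma\in[0,1]$.
\end{lem}

\begin{proof}
By compactness, it is enough to work along subsequences with $\theta_n\to\theta$ and $\sigma_n\to\sigma$. The estimator maximizes $M_n(t):=n^{-2}\sum_{i,j}\IND{Y_j\le Y_i}f(x_i-t)$. Changing one $Z_i$ changes $M_n(t)$ by $O(1/n)$, so its variance is $O(1/n)$ by the Efron--Stein inequality.

Let $X$ be uniform on $[0,1]$ and let $g$ be the distribution function of $f(X)+\sigma W$. Even when $\sigma=0$, it is continuous, and strictly increasing on the range of $f$. The uniform law on the grid converges weakly to that of $X$, and ties have probability zero in the limit. Hence
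\[
\E M_n(t)\to M(t):=\int_0^1g(f_\theta)f_t\dd x,\qquad f_t:=f(\cdot-t).
\]
The $M_n$ are uniformly Lipschitz, so $M_n\to M$ uniformly, in probability. Let $G$ be a primitive of $g$. Since $\int_0^1G(f_t)\dd x$ does not depend on $t$,
\[
M(\theta)-M(t)=\int_0^1\big[G(f_t)-G(f_\theta)-g(f_\theta)(f_t-f_\theta)\big]\dd x.
\]
By strict convexity, this is positive unless $f_t=f_\theta$, that is, unless $t\equiv\theta\pmod1$. The continuous function $M$ thus has a unique maximizer on the circle, and $\trank$ converges to it in probability.
\end{proof}

For $\vt\in\R$ and $s>0$, a {\em $(\vt,s)$-test} is a $\{0,1\}$-valued function $T$ of the ranks. Its {\em error} is the supremum of $\P_\theta(T\ne\IND{\theta>\vt})$ over real $\theta$ with $s\le|\theta-\vt|\le9s$. We assemble tests into an estimator in the manner of \citet{LC}.

\begin{lem}\label{lem:search}
Let $c>0$ and $s_0\in(0,\frac12)$ be constants, and let $r\ge n^{-2}$. Suppose that for all $\vt\in\R$ and $s\in[r,s_0]$ there is a $(\vt,s)$-test with error at most $\exp(-c\min\{n,s/r\})$. Then $r_n(\sigma)\lesssim r$.
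\end{lem}

\begin{proof}
Let $s_l:=2^{-l}s_0$, and let $\vt_0$ be a point of $s_0\Z$ nearest to $\trank$. Given $\vt_{l-1}$, run the $(\vt,s_l)$-tests at the points $\vt=\vt_{l-1}+ks_l$, $k=-5,\dots,5$. Let $\vt_l$ be the largest point at which the test returns 1, or $\vt_{l-1}$ if there is none. Note that $\vt_l\in s_l\Z$. Output $\vt_L$, where $L$ is the last index with $s_L\ge Ar$ (or 0 if there is none) and $A\ge1$ is a constant.

By Lemma~\ref{lem:pilot}, with probability $1-o(1)$ the true shift has a representative $\theta\in[-s_0,1+s_0]$ with $|\vt_0-\theta|\le2s_0$. This interval contains at most two representatives. Suppose that, for both of them and for $1\le l\le L$, all the $(\vt,s_l)$-tests with $\vt\in s_l\Z$ and $s_l\le|\theta-\vt|\le9s_l$ answer correctly. This is a nonrandom collection of at most 38 tests per level, and $L=O(\log n)$. The total probability of failure is therefore at most
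\[
o(1)+38\sum_{k\ge0}e^{-cA2^k}+O(e^{-cn}\log n),
\]
which is below $1/4$ when $A$ and $n$ are large.

Barring failure, assume that $|\vt_{l-1}-\theta|\le2s_{l-1}=4s_l$. All eleven points are then within $9s_l$ of $\theta$, the leftmost test returns 1, and the rightmost returns 0. So the test returns 1 at $\vt_l$ and 0 at $\vt_l+s_l$, which forces $\vt_l-s_l<\theta<\vt_l+2s_l$. By induction, $|\vt_L-\theta|\le2s_L\le4Ar$.
\end{proof}

The tests are votes among disjoint pairs, whose comparisons are independent.

\begin{lem}\label{lem:vote}
Let $\lambda,s>0$. Suppose there are $m$ disjoint pairs $(i,j)$ with $|\Delta_{ij}(\vt)|\le\sigma+\lambda s/2$ and $\Delta_{ij}'\ge\lambda$ on $[\vt-9s,\vt+9s]$. Then there is a $(\vt,s)$-test with error at most $\exp(-c\,m\min\{1,\lambda s/\sigma\}^2)$, where $c>0$ depends only on $\phi$ and the minimum is 1 when $\sigma=0$.
\end{lem}

\begin{proof}
Let $p_{ij}^\pm:=\P(\sigma W<\Delta_{ij}(\vt)\pm\lambda s)$. The probability $\P_\theta(R_j>R_i)=\P(\sigma W<\Delta_{ij}(\theta))$ is at least $p^+_{ij}$ when $\theta-\vt\in[s,9s]$, and at most $p^-_{ij}$ when $\vt-\theta\in[s,9s]$. Choose $d\in[-\sigma,\sigma]$ within $\lambda s/2$ of $\Delta_{ij}(\vt)$. As $\phi_2$ is bounded below on $[-2,2]$,
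\[
p^+_{ij}-p^-_{ij}\ge\P(|\sigma W-d|<\lambda s/2)\ge c'\min\{1,\lambda s/\sigma\}.
\]
Let the test return 1 when $\sum\IND{R_j>R_i}>\frac12\sum(p^+_{ij}+p^-_{ij})$, both sums being over the $m$ pairs, and apply Hoeffding's inequality.
\end{proof}

It remains to find pairs that are nearly tied. Given a constant $\lambda>0$, let $N(\tau)$ be the largest $m$ such that, for every $\vt$, there are $m$ disjoint pairs $(i,j)$ with
\begin{equation}\label{ties}
f'(x_i-\vt)\ge\lambda,\qquad f'(x_j-\vt)\le-\lambda,\qquad|\Delta_{ij}(\vt)|\le\tau.
\end{equation}
Such pairs satisfy $\Delta_{ij}'\ge2\lambda-18s|f''|_\infty\ge\lambda$ on $[\vt-9s,\vt+9s]$ when $s$ is at most a small constant $s_0$. Lemma~\ref{lem:vote} thus provides, for every $\vt$ and every $s\le s_0$, a $(\vt,s)$-test with error at most $e^{-cE(s)}$, where
\begin{equation}\label{exponent}
E(s):=N(\tau)\,s^2/\tau^2,\qquad\tau:=\sigma+\lambda s/2.
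\end{equation}

\begin{lem}\label{lem:rate}
If $N(\tau)\gtrsim\min\{n,n^2\tau\}$ for all $\tau\ge\tau_n$, then $r_n(\sigma)\lesssim\rho_n(\sigma)+\tau_n\IND{\sigma<\tau_n}$.
\end{lem}

\begin{proof}
Let $r:=\rho_n(\sigma)+(2/\lambda)\tau_n\IND{\sigma<\tau_n}$. For $s\ge r$, the value of $\tau$ in \eqref{exponent} satisfies $\tau\ge\tau_n$ and $\tau\asymp\max\{\sigma,s\}$. Hence
\[
E(s)\gtrsim\min\{n,\ ns^2/\sigma^2,\ n^2s,\ n^2s^2/\sigma\}\ge\min\{n,s/r\},
\]
and Lemma~\ref{lem:search} applies.
\end{proof}

Consider two adjacent flanks. A level attained on both is attained at one point $x_+$ of the rising flank and one point $x_-$ of the falling flank. The difference $w=x_--x_+$ has a negative derivative with respect to the level, so we may write $x_+=a(w)$. We call $a$ the {\em chord function} of the two flanks. It is $C^1$, it is $C^2$ except at finitely many points, and
\begin{equation}\label{chord}
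f(a(w))=f(a(w)+w),\qquad a'(w)=\frac{f'(x_-)}{f'(x_+)-f'(x_-)}\in(-1,0).
\end{equation}
For a compact interval $I$ of positive length in the domain of $a$, and $\delta\in(0,\frac12]$, define
\[
B(\delta):=\min_{\xi\in\R}\#\big\{k\in nI\cap\Z:\ \|na(k/n)-\xi\|\le\delta\big\}.
\]
This counts lattice points near a dilated and translated copy of the graph of $a$.

\begin{lem}\label{lem:chord}
For a suitable constant $\lambda$, we have $N(\tau)\gtrsim B(\delta)$ with $\delta:=\min\{\frac12,\,n\tau/(2|f'|_\infty)\}$. In particular, for every template, $N(\tau)\gtrsim n$ when $\tau\ge|f'|_\infty/n$.
\end{lem}

\begin{proof}
Given $\vt$, take $\xi=-n\vt$. For each $k$ that is counted, pick an integer $i$ with $|i/n-\vt-a(k/n)|\le\delta/n$, and set $j=i+k$. By \eqref{chord}, $|\Delta_{ij}(\vt)|\le2|f'|_\infty\delta/n\le\tau$. For $n$ large, the points $i/n-\vt$ and $j/n-\vt$ lie in fixed compact subsets of the two flanks, so \eqref{ties} holds for some constant $\lambda$.

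On $I$, both $a'$ and $1+a'$ are bounded away from zero, and the two flanks fit within one period. Each index modulo $n$ therefore occurs for a bounded number of values of $k$. A greedy selection keeps a fixed fraction of the pairs and makes them disjoint. For the last claim, note that every $k\in nI\cap\Z$ is counted when $\delta=\frac12$.
\end{proof}

When $a$ is curved, we count lattice points near its tangents of rational slope. This is the classical method of Vorono\"{\i} \citep[see][]{Hux}. At $\delta\asymp n^{-1/2}$, it reduces to the argument of \citet{BC} on gaps between sums of two squares.

\begin{lem}\label{lem:lattice}
Suppose $a$ is $C^2$ on $I$ with $a''\ne0$ there. For some constant $C$,
\[
B(\delta)\gtrsim\min\{n\delta,\ n^2\delta^4\}\qquad\text{whenever }Cn^{-1/2}\le\delta\le\tfrac12.
\]
\end{lem}

\begin{proof}
Changing the signs of $a$ and $\xi$ if needed, assume $0<c_1\le a''\le c_2$. Let $F(x):=na(x/n)-\xi$ on $nI$, so that $c_1/n\le F''\le c_2/n$ and $F'$ has range $a'(I)$. Let $Q_0\le Q\le c_3n^{1/3}$, with $Q_0$ large and $c_3$ small, and set $\Lambda:=2\sqrt{n/(c_1Q)}$. For $c_3$ small enough,
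\begin{equation}\label{sep}
Q\le\Lambda\qquad\text{and}\qquad2\Lambda<n/(c_2Q^2).
\end{equation}
A fixed interval of length $l$ contains $(3l/\pi^2+o(1))Q^2$ reduced fractions with denominator at most $Q$. So the middle third of $a'(I)$ contains $\gtrsim Q^2$ reduced fractions $p/q$ with $Q/2\le q\le Q$. For each of them, let $z$ solve $F'(z)=p/q$. Two such fractions differ by at least $Q^{-2}$, so the intervals $[z,z+2\Lambda]$ are disjoint by \eqref{sep}. They lie in $nI$ when $n$ is large.

Fix one fraction and let $G(x):=qF(x)-px$. Then $G'(z)=0$ and $G''\ge c_1Q/(2n)$, so $G(z+\Lambda)-G(z)\ge1$. Pick $x^*\in[z,z+\Lambda]$ with $b:=G(x^*)\in\Z$, and an integer $k\in[x^*,x^*+q)$ such that $q$ divides $pk+b$. Then $k\in[z,z+2\Lambda]$, and
\[
\|F(k)\|\le\Big|F(k)-\frac{pk+b}q\Big|=\frac{|G(k)-G(x^*)|}q\le\sup_{[z,z+2\Lambda]}|G'|\le\frac{2c_2Q\Lambda}n=C_1\sqrt{Q/n},
\]
where $C_1:=4c_2/\sqrt{c_1}$. Each fraction gives a different $k$, so $B(C_1\sqrt{Q/n})\gtrsim Q^2$. In other words, $B(\delta)\gtrsim n^2\delta^4$ for $C_1\sqrt{Q_0/n}\le\delta\le\delta_0:=C_1\sqrt{c_3}\,n^{-1/3}$.

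If $\delta_0<\delta\le\frac12$, an arc of radius $\delta$ contains at least $\delta/(2\delta_0)$ disjoint closed arcs of radius $\delta_0$. Hence $B(\delta)\gtrsim(\delta/\delta_0)\,n^{2/3}\asymp n\delta$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:info}}

Let $\ell:=-\phi'/\phi$ and $L:=|\ell'|_\infty$. Since $\ell$ is odd, $|\ell(z)|\le L|z|$. Also, $\E Z_1^2<\infty$. Let $p$ be the density of $X:=\mu+Z$. For a smooth vector field $w$ on $\R^n$ that is bounded along with its first two derivatives, define
\[
Dw(x):=-\frac{\operatorname{div}(pw)(x)}{p(x)}=\sum_i\big[\ell(x_i-\mu_i)w_i(x)-\partial_iw_i(x)\big].
\]
Inside expectations, such functions are evaluated at $X$. The score of $X$ is $Dv$, with $v$ viewed as a constant field. The score of its rank vector $R$ is $\E[Dv\mid R]$, where differentiation under the integral is allowed because $\nabla p$ is integrable. Thus
\begin{equation}\label{score}
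\mathcal I(\mu,v)=\E\big[\E[Dv\mid R]^2\big].
\end{equation}

Call a field $u$ {\em tangent} if $u_i(x)=u_j(x)$ whenever $x_i=x_j$. Each value of $R$ corresponds to a polyhedral cone whose facets lie in hyperplanes $\{x_i=x_j\}$, and a tangent field has no normal component on these facets. Apply the divergence theorem on the cone to $pu$ times a smooth cutoff. The cutoff can then be removed, since $pu$ and its divergence are integrable. This gives $\E[Du\mid R]=0$. By \eqref{score} and Jensen's inequality,
\begin{equation}\label{var}
\mathcal I(\mu,v)\le\E[(Dw)^2],\qquad w:=v-u,\quad\text{for every tangent field $u$.}
\end{equation}

Integration by parts gives $\E[g\,Dw]=\E[w\cdot\nabla g]$ when $g$ and $\nabla g$ grow at most linearly. Take $g=Dw$, note that $\partial_jDw=\ell'(x_j-\mu_j)w_j+D(\partial_jw)$, and integrate by parts once more to get
\begin{equation}\label{iso}
\E[(Dw)^2]=\E\Big[\sum_j\ell'(Z_j)w_j^2+\sum_{i,j}\partial_jw_i\,\partial_iw_j\Big]\le\E\Big[L\sum_iw_i^2+\sum_{i,j}(\partial_ju_i)^2\Big].
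\end{equation}
For Gaussian noise, the equality is the isometry formula for the Skorokhod integral \citep{Nua}.

We take for $u$ the kernel regression of $v$ on $x$. With $K(z):=1/\cosh z$, let
\[
u_i(x):=\sum_j\pi_{ij}v_j,\qquad\pi_{ij}:=\frac{K(x_i-x_j)}{\sum_lK(x_i-x_l)}.
\]
This field is tangent. The denominators are at least $K(0)=1$, so $u$ and its first two derivatives are bounded, and $\pi_{ij}\le K(x_i-x_j)$. Since $|K'|\le K$, we have $|\partial_ju_i|\le\pi_{ij}|v_j-u_i|$ for $j\ne i$. By translation invariance, $\partial_iu_i=-\sum_{j\ne i}\partial_ju_i$. As $(\pi_{ij})_j$ is a probability vector, it follows that
\[
\sum_j(\partial_ju_i)^2\le2\sum_j\pi_{ij}(v_j-u_i)^2.
\]
Moreover, $w_i^2+\sum_j\pi_{ij}(v_j-u_i)^2=\sum_j\pi_{ij}(v_j-v_i)^2$. Combining this with \eqref{var} and \eqref{iso},
\[
\mathcal I(\mu,v)\le\max\{L,2\}\sum_{i\ne j}(v_i-v_j)^2\,\E K(X_i-X_j).
\]
Finally, $\E K(X_i-X_j)=(K*\phi_2)(\mu_i-\mu_j)\le C(1+|\mu_i-\mu_j|)^{-4}$. \qed

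\subsection{Proof of Theorem~\ref{thm:lower}}

Let $\sigma>0$. The Fisher information in the ranks at shift $t$ is $J(t):=\mathcal I(\mu,v)$, with $\mu_i=f(x_i-t)/\sigma$ and $v_i=-f'(x_i-t)/\sigma$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:info} give, respectively,
\begin{equation}\label{J}
\TV(\theta,\theta+h)\le\int_\theta^{\theta+h}\sqrt{J(t)}\dd t,\qquad
J(t)\lesssim\frac1{\sigma^2}\sum_{i\ne j}\frac{\Delta_{ij}'(t)^2}{(1+|\Delta_{ij}(t)|/\sigma)^4}.
\end{equation}

{\em The term $\sigma/\sqrt n$.} By \eqref{score}, $J(t)\le\E[(Dv)^2]\lesssim n/\sigma^2$. Take $h=c\sigma/\sqrt n$ with $c$ small, and apply Lemma~\ref{lem:two}.

{\em The term $\sqrt\sigma/n$.} Let $H(y):=\int_0^y(1+|z|)^{-4}\dd z$, so that $|H|\le1/3$. Integrating by parts over a period,
\[
\int_0^1(\Delta_{ij}')^2\,H'(\Delta_{ij}/\sigma)\dd t=-\sigma\int_0^1\Delta_{ij}''\,H(\Delta_{ij}/\sigma)\dd t\le\sigma|f''|_\infty.
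\]
Hence $\int_0^1J\lesssim n^2/\sigma$, and $\int_0^1\TV(\theta,\theta+h)\dd\theta\le h(\int_0^1J)^{1/2}\lesssim hn/\sqrt\sigma$. With $h=c\sqrt\sigma/n$, Lemma~\ref{lem:two} applies to some $\theta$.

{\em The term $n^{-2}$.} Now let $f$ be a bump and $\sigma\ge0$. Generate the data under all shifts from the same $Z$. For $i<j$, let $m_{ij}$ be the number of $t\in[0,1)$ with $\Delta_{ij}(t)=\sigma(Z_i-Z_j)$. The ranks at $\theta$ and $\theta+h$ agree unless one of these equations has a solution in $[\theta,\theta+h]$. Therefore
\[
\int_0^1\TV(\theta,\theta+h)\dd\theta\le h\sum_{i<j}\E m_{ij}.
\]
It suffices to show that $\E m_{ij}\lesssim1$, for we may then take $h=c/n^2$.

Let $d:=\|x_i-x_j\|$ and $y(t):=\psi(x_i-t)+\psi(x_j-t)$. The map $y$ is bi-Lipschitz and decreases by 2 over a period. We have $|\Delta_{ij}'|\lesssim d$ and, by Lemma~\ref{lem:bump}, $|\Delta_{ij}(t)|\asymp d\|y(t)\|$. If $\sigma=0$, this gives $m_{ij}=2$. If $\sigma>0$, the change of variables formula with multiplicities gives
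\[
\E m_{ij}=\int_0^1\frac{|\Delta_{ij}'|}\sigma\,\phi_2\Big(\frac{\Delta_{ij}}\sigma\Big)\dd t\lesssim\int_0^2\frac d\sigma\Big(1+\frac{d\|y\|}\sigma\Big)^{-4}\dd y\lesssim1.
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}

{\em Lower bound.} Let $\Theta_n:=[\frac1{8n},\frac3{8n}]$ and $\nu:=n^2\sigma$. To each pair $i\ne j$ attach the positive integers $k:=n\|x_i-x_j\|$ and $l:=1+n\|x_i+x_j\|$. These determine $i-j$ and $i+j$ modulo $n$ up to sign, so each $(k,l)$ comes from at most 8 pairs. For $t\in\Theta_n$ we have $2nt\in[\frac14,\frac34]$, whence $n\|x_i+x_j-2t\|\ge\max\{\frac14,l-\frac74\}\ge l/8$. By Lemma~\ref{lem:bump},
\begin{equation}\label{kl}
|\Delta_{ij}(t)|\gtrsim kl/n^2,\qquad|\Delta_{ij}'(t)|\lesssim k/n,\qquad t\in\Theta_n.
\end{equation}
If $\sigma=0$, the ranks are thus constant on $\Theta_n$, and $r_n(0)\ge1/(8n)$. If $\sigma>0$ then, for $m\ge1$,
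\begin{equation}\label{sum}
\sum_{k,l\ge1}\frac{k^m}{(1+kl/\nu)^{m+2}}\le\sum_{l\ge1}\Big(\frac\nu l\Big)^m\sum_{k\ge1}\frac1{(1+kl/\nu)^2}\le\sum_{l\ge1}\Big(\frac\nu l\Big)^{m+1}\le2\nu^{m+1}.
\end{equation}
From \eqref{J}, \eqref{kl}, and \eqref{sum} with $m=2$, we get $J(t)\lesssim\nu^3/(n\sigma)^2=n^2\nu$ on $\Theta_n$. Lemma~\ref{lem:two} then applies to two points of $\Theta_n$ at distance $c/(n\sqrt{1+\nu})$. The term $\sigma/\sqrt n$ comes from Theorem~\ref{thm:lower}.

{\em Upper bound.} Let $C_0:=|f'|_\infty$. Lemmas~\ref{lem:rate} and~\ref{lem:chord} give $r_n(\sigma)\lesssim\rho_n(\sigma)+n^{-1}\IND{\sigma<C_0/n}$. This settles the case $\sigma\ge C_0/n$, and also the case $\sigma\le C_1/n^2$ for any constant $C_1$. In between, we verify the hypothesis of Lemma~\ref{lem:search} with $r:=1/(n^2\sqrt\sigma)$.

Let $C_2:=2C_0/\lambda$. If $s\ge C_2/n$, then $C_0/n\le\tau\le\lambda s$ in \eqref{exponent}, so $E(s)\gtrsim n$, as required.

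If $r\le s\le C_2/n$, we use mirror pairs near the peak. Choose $\eta\in(0,\frac12)$ and $c_0>0$ such that $-f'(x)\ge c_0x$ on $[0,\eta]$. Let $m:=\lfloor c_1\nu\rfloor$, where the constant $c_1>0$ satisfies $3c_1|f''|_\infty\le1$ and $3c_1C_0\le\eta$. Take $C_1$ so large that $m\ge1+9C_2$. Given $\vt$, let $i_0$ be an integer nearest to $n\vt$, and consider the $m$ disjoint pairs $(i,j)=(i_0-k,i_0+k)$ with $m<k\le2m$. As $f$ is even,
\[
\Delta_{ij}(t)=f(k/n+e)-f(k/n-e),\qquad e:=i_0/n-t.
\]
For $|t-\vt|\le9s$ we have $|e|\le m/n$, so $k/n\pm e\in[0,3m/n]\subset[0,\eta]$. Consequently,
\[
\Delta_{ij}'(t)=-f'(k/n+e)-f'(k/n-e)\ge2c_0m/n\asymp n\sigma.
\]
At $t=\vt$ we have $|e|\le1/(2n)$, so $|\Delta_{ij}(\vt)|\le3m|f''|_\infty/n^2\le\sigma$. Lemma~\ref{lem:vote}, with $2c_0m/n$ in place of $\lambda$, gives a test whose error exponent is of order $\nu(ns)^2=(s/r)^2\ge s/r$. \qed

\subsection{Proof of Theorem~\ref{thm:asym}}

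We first show that some chord function is not affine. Suppose they all are. Place any critical point at 0, and let its flanks be $(-b_1,0)$ and $(0,b_2)$. Their chord function tends to 0 as $w\to0$, so it is linear. There is then $\kappa>0$ with $f(x)=f(-\kappa x)$ for $0\le x\le b:=\min\{b_2,b_1/\kappa\}$. Since $f''(0)\ne0$, differentiating twice at 0 gives $\kappa=1$. Next, $f'(b)=-f'(-b)$, and one of these vanishes, so both do and $b_1=b_2$. Every flank is thus the mirror image of the previous one, and $f$ repeats after two flanks. Its least period being 1, it is a symmetric bump, contrary to our hypothesis.

A $C^1$ function whose second derivative vanishes off a finite set is affine. So some chord function satisfies the hypothesis of Lemma~\ref{lem:lattice} on some interval $I$. Together with Lemma~\ref{lem:chord}, this yields a constant $C$ such that
\begin{equation}\label{curved}
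N(\tau)\gtrsim\min\{n,\ n^2\tau,\ n^6\tau^4\}\qquad\text{for }\tau\ge Cn^{-3/2}.
\end{equation}
When $\tau\ge n^{-4/3}$, the third term is at least the second. The first claim follows from Lemma~\ref{lem:rate} and Theorem~\ref{thm:lower}, because $\sqrt\sigma/n\ge n^{-2}$ in this range.

For the second claim, assume $C\ge1$ and let $r:=\max\{1,2C/\lambda\}\,n^{-3/2}$. For $s\ge r$, the value of $\tau$ in \eqref{exponent} is at least $Cn^{-3/2}$. Then $n^6\tau^4\ge n^3\tau^2$, while $n^2\tau$ is the geometric mean of $n$ and $n^3\tau^2$. So \eqref{curved} gives $N(\tau)\gtrsim\min\{n,n^3\tau^2\}$. As $\sigma\le1/n$,
\[
E(s)\gtrsim\min\{n,\ ns^2/\sigma^2,\ n^3s^2\}=\min\{n,n^3s^2\}\ge\min\{n,s/r\}.
\]
We conclude with Lemma~\ref{lem:search}. \qed

\subsection{Proof of Theorem~\ref{thm:ae}}

It is enough to treat a fixed rational $\eps\in(0,1)$. Let $\mathcal G$ be the set of 1-periodic $C^2$ functions for which there are $\lambda,c,n_0>0$ such that
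\[
N(\tau)\ge c\min\{n,n^2\tau\}\qquad\text{for all }n\ge n_0\text{ and }\tau\ge n^{-2+\eps}.
\]
The conditions \eqref{ties} are closed in $f$, so $\mathcal G$ is a countable union of closed sets. By Lemma~\ref{lem:rate} and Theorem~\ref{thm:lower}, the conclusion holds for every template in $\mathcal G$.

Let $U,V$ be compact intervals of positive length with rational endpoints, disjoint modulo 1. Let $\mathcal O$ be the open set of functions with $f'>0$ on $U$, $f'<0$ on $V$, and $f(U)$ contained in the interior of $f(V)$. Every $C^2$ template lies in one of these countably many sets, so we need only show that $\mathcal O\setminus\mathcal G$ is shy.

Let $d:=\lceil8/\eps\rceil$. Take smooth functions $\chi_1,\dots,\chi_d$ with disjoint supports inside $U$, with $\chi_l=1$ on an interval $U_l$ of positive length. For $\omega=(\alpha_l,\beta_l)_{l\le d}\in\R^{2d}$, let $f_\omega$ be $f$ plus the periodic extension of $\sum_l(\alpha_l+\beta_lx)\chi_l(x)$. We claim that for each $f\in\mathcal O$ there is $\eta>0$ such that $f_\omega\in\mathcal G$ for almost all $\omega\in[-\eta,\eta]^{2d}$. Granting this, for an arbitrary $f$ the set $\{\omega:f_\omega\in\mathcal O\setminus\mathcal G\}$ is null near each of its points, hence null. So $\mathcal O\setminus\mathcal G$ is shy.

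To prove the claim, choose $\eta,\lambda>0$ such that, for all $\omega$ in the cube, $f_\omega'\ge\lambda$ on $U$, $f'\le-\lambda$ on $V$, and $f_\omega(U)$ lies in a fixed compact subset of the interior of $f(V)$. Note that $f_\omega=f$ on $V$. Draw $\omega$ uniformly from the cube. Fix a large $n$, a shift $\vt$, and
\begin{equation}\label{range}
n^{-2+\eps}/4\le\tau\le\lambda/(2n).
\end{equation}
Let $y_0<\dots<y_m$ be the values of $f$ at the points of $n^{-1}\Z-\vt$ in $V$. Their spacings lie between $\lambda/n$ and $|f'|_\infty/n$, and $f_\omega(U)\subset[y_0,y_m)$. Define
\[
S:=\bigcup_{j<m}[y_j,y_j+\tau],\qquad h(y):=\IND{y\in S}-\frac\tau{y_{j+1}-y_j}\quad\text{for }y\in[y_j,y_{j+1}),
\]
with $h=0$ outside $[y_0,y_m)$. Then $|h|\le1$ and $\int|h|\le2n\tau$. Also, $h$ has a primitive with values in $[0,\tau]$, so its integral over any interval is at most $\tau$ in absolute value.

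Fix $l$. For the $\asymp n$ integers $i$ with $u_i:=i/n-\vt\in U_l$, let $A_i:=f_\omega(u_i)=f(u_i)+\alpha_l+\beta_lu_i$. The density of $A_i$ is at most $1/(2\eta)$, so $\E[h(A_i)^2]\lesssim n\tau$. For $i\ne i'$, the pair $(A_i,A_{i'})$ is uniform on a parallelogram of area $4\eta^2|i-i'|/n$. The sections of a parallelogram are intervals, so integrating first in one variable gives
\[
\big|\E[h(A_i)h(A_{i'})]\big|\le\frac{\tau\cdot2n\tau}{4\eta^2|i-i'|/n}\lesssim\frac{(n\tau)^2}{|i-i'|}.
\]
Since $n\tau\lesssim1$, we obtain $\E[(\sum_ih(A_i))^2]\lesssim n^2\tau\log n$. On the other hand, for a constant $c_1>0$,
\[
\#\{i:A_i\in S\}\ge\sum_ih(A_i)+2c_1n^2\tau.
\]
By Chebyshev's inequality, this count is below $c_1n^2\tau$ with probability $O(\log n/(n^2\tau))$, which is at most $n^{-\eps/2}$ for $n$ large. The $d$ counts are independent, so they are all below $c_1n^2\tau$ with probability at most $n^{-4}$. For a given $l$, the $A_i$ are more than $\tau$ apart, and so those in $S$ are matched with distinct $y_j$. With probability at least $1-n^{-4}$, there are therefore at least $c_1n^2\tau$ disjoint pairs satisfying \eqref{ties} for $f_\omega$.

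Take a union bound over $\vt\in n^{-2}\Z\cap[0,1)$ and over the powers of two $\tau$ in the range \eqref{range}. The failure probability is $O(n^{-2}\log n)$. By the Borel--Cantelli lemma, almost surely there is no failure for $n$ large. For general $\vt$ and $\tau\ge n^{-2+\eps}$, use the nearest point of $n^{-2}\Z$ and the largest power of two not exceeding $\min\{\tau/2,\lambda/(2n)\}$. Rounding $\vt$ changes the values and slopes by $O(n^{-2})=o(\tau)$, so the same pairs satisfy \eqref{ties} with $\lambda/2$ in place of $\lambda$. Hence $f_\omega\in\mathcal G$ almost surely. \qed

\subsection{Proof of Proposition~\ref{prp:cos}}

Here $2\pi\trank$ is the argument of $S:=\sum_jR_je^{2\pi\mathrm ix_j}$. We use the notation of \eqref{kl}. For $\theta\in\Theta_n$, the noiseless ranks do not depend on $\theta$, and they equal $n(1-2\|x_j\|)+O(1)$. The corresponding sum $S_0$ satisfies
\[
S_0/n^2\to\int_0^1(1-2\|x\|)\cos(2\pi x)\dd x=2/\pi^2.
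\]
Let $\theta_0:=\arg(S_0)/(2\pi)$. If $\sigma>0$, the noise reverses a given pair with probability $\lesssim(1+kl/\nu)^{-3}$, and a reversed pair contributes at most $2\pi k/n$ to $|S-S_0|$. By \eqref{sum} with $m=1$,
\[
\E_\theta|S-S_0|/|S_0|\lesssim\nu^2/n^3=n\sigma^2\le c^2/n.
\]
For $c$ small, Markov's inequality gives $\|\trank-\theta_0\|<1/(16n)$ with probability at least $3/4$, for every $\theta\in\Theta_n$. This is also true when $\sigma=0$. One endpoint of $\Theta_n$ is at distance at least $1/(8n)$ from $\theta_0$, and the result follows. \qed

\subsection{Proof of Proposition~\ref{prp:golden}}

By \eqref{chord}, the chord function has constant slope $\gamma:=-(\sqrt5-1)/2$ on some interval $I$. For an integer $M\ge1$, Dirichlet's theorem gives a reduced fraction with $q\le M$ and $|\gamma-p/q|\le1/(qM)$. As $\gamma$ is a quadratic irrational, $|\gamma-p/q|\gtrsim q^{-2}$, and so $q\gtrsim M$.

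Take $M$ consecutive integers $k$ in $nI$. Modulo 1, the first $q$ of the values $na(k/n)$ lie within $1/M$ of $q$ equally spaced points, one value for each point. Any $\xi$ is thus within $1/M+1/q\le C/M$ of one of these values. Cutting $nI$ into blocks of $\lceil C/\delta\rceil$ integers shows that $B(\delta)\gtrsim n\delta$ for $C'/n\le\delta\le\frac12$. By Lemma~\ref{lem:chord}, the hypothesis of Lemma~\ref{lem:rate} holds with $\tau_n\asymp n^{-2}$, which gives the upper bound. The lower bound is Theorem~\ref{thm:lower}. \qed

\subsection{Proof of Proposition~\ref{prp:residue}}

If two noiseless samples are tied at shift $\theta$, they can be labeled so that $x_i-\theta\equiv\zeta(w)$ and $x_j-\theta\equiv\zeta(-w)$ modulo 1, for some $w\in(0,1)$. Since $\zeta(w)-\zeta(-w)=w$, we have $w=k/n$ for an integer $k$. Then
\[
16n^2\theta\equiv16ni-8nk-16n^2m(k/n)\pmod{16n^2},
\]
where $16n^2m(k/n)$ is either $4k^2$ or $2n^2-4(n-k)^2$. So $16n^2\theta$ is an integer congruent to $\pm(2k)^2$ modulo $n$. As $n\equiv1\pmod4$, it is a quadratic residue.

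If $b+1,\dots,b+H_n$ are non-residues, no tie occurs while $16n^2\theta$ ranges over $[b+\frac12,b+H_n+\frac12]$. The ranks are constant on this range, and Lemma~\ref{lem:two} gives the result. \qed

\end{document}
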